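# Pole Assignment in Networks of Identical Linear Agents via Local Feedback and Transient Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed regulator with transient synchronization has two gains, a local feedback $F$ and a coupling $H$. For identical agents $(A,B)$, the transient poles on every communication graph are determined by the polynomial $\det(sI-A+BF+\lambda BH)$. We characterize the polynomials that real gains can assign, for every controllable pair with $n$ states and $m$ independent inputs. If $n$ is odd or $m\not\equiv2\pmod 4$, the evident degree bounds are the only constraint. Otherwise there is an explicit exceptional set, consisting of polynomials without real zeros. We also show that the coupling gain alone assigns every polynomial compatible with the degree bounds and the open-loop poles, provided that $A$ has distinct eigenvalues, one of them real, and $B$ satisfies an explicit generic rank condition. As a consequence, we solve two classes of regional pole placement problems exactly and show that the common Lyapunov design can be arbitrarily conservative.

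## I. Introduction

A group of agents that tracks a reference should also stay together while it recovers from a disturbance. Seyboth, Ren and Allgöwer [1] achieve this by coupling the transient state components of the agents. One gain shapes the common motion, and a second gain shapes the synchronization error. Since all agents use the same gains, the poles of the network cannot be chosen independently. The present paper asks which pole configurations are possible.

### A. Related Work

For a single controllable system, Wonham's theorem [2] states that every real monic characteristic polynomial can be assigned. A network of identical agents decomposes into one system per Laplacian eigenvalue [3], and all of these share their gains. Riccati designs stabilize them simultaneously [4].

For placement in a region, [1, Theorem 2] gives sufficient LMIs based on [5]. Remark 1 of [1] notes that their common real Lyapunov matrix may cause conservatism. Zaupa et al. [6] reduce conservatism of this kind by an iterative method, whose conditions are again only sufficient. For single-input agents on undirected graphs and the unit disc, an exact condition is due to You and Xie [7]. We are not aware of a description of the assignable poles for multi-input agents.

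For fully actuated agents, $m=n$, our question is the classical one of writing a plane curve as a determinant of linear forms [8]–[10], and we claim no novelty for that case. Matrices with other degree patterns are treated in [11] for general complex curves. For $m<n$, the matrix has to be real and affine in $\lambda$, and its column degrees are dictated by the controllability indices.

Our proofs borrow the following ideas:

- the link between determinants and point sets on a curve [9], [11];
- Radon's interpolation on lines [12];
- isospectral flows of low-rank perturbations [13];
- Lax's orientation argument for matrices of size $2 \bmod 4$ [14];
- linearization at a degenerate gain, known from output feedback [15].

### B. Contribution

First, we determine all assignable polynomials for every controllable pair (Theorem 1). No genericity is assumed. Outside the exceptional set, the assignable poles on any graph are described by linear equations in the coefficients of the characteristic polynomials (Corollary 1). The agents enter these equations only through $n$ and $m$.

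Second, we prove a corresponding result for the coupling gain alone, under a rank condition and a condition on the spectrum of $A$ (Theorem 2). It follows that $F$ and $H$ can be tuned separately without loss whenever the desired local poles are distinct and one of them is real (Corollary 2).

Third, under the hypotheses of Theorem 2, we solve regional pole placement for multi-input agents on graphs with at most two distinct nonzero Laplacian eigenvalues (Corollary 3). We also solve it for one family of agents and disc regions on all connected graphs. Both results quantify the conservatism noted in [1].

### C. Outline

Sections II and III fix the notation and the problem. Section IV constructs determinantal representations. Section V treats the design of both gains and Section VI that of the coupling gain alone.

## II. Preliminaries

The degree of a polynomial in $(s,\lambda)$ is its total degree. Congruences between integers are modulo $4$. We use three standard facts.

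**(F1)** Two controllable pairs are equivalent under feedback and changes of state and input coordinates if and only if they have the same controllability indices $\mu_1\ge\dots\ge\mu_m$. Let $(A_0,B_0)$ be the Brunovský form, and let $\Psi(s)$ be block diagonal with blocks $(1,s,\dots,s^{\mu_j-1})^{\mathsf T}$. With $D=\operatorname{diag}(s^{\mu_j})+F\Psi$, one has $(sI-A_0+B_0F)\Psi=B_0D$ and $\det(sI-A_0+B_0F)=\det D$ [16].

**(F2)** Suppose that $\mu$ majorizes $\mu'$, i.e., $\sum_{i\le j}\mu_i'\le\sum_{i\le j}\mu_i$ for all $j$, with equal totals. Then every neighborhood of a pair with indices $\mu$ contains a pair with indices $\mu'$ [17].

**(F3)** Let $\mathcal M_q$ be the $\mathbb R[s]$-module of real polynomials of degree at most $q$ in $\lambda$. Every submodule has a *reduced basis* $w_i$, meaning that $\deg\sum_i a_i(s)w_i=\max_i(\deg a_i+\deg w_i)$. This is column reduction [16], applied after multiplying the coefficient of $\lambda^j$ by $s^j$.

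## III. Problem Setup

### A. Agent Models

Consider $N$ identical agents with real matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. Under the full information regulator of [1, Section V], their transient state components obey

$$\dot\epsilon_k=(A-BF)\epsilon_k+BH\sum_{j\in\mathcal N_k}(\epsilon_j-\epsilon_k).\tag{1}$$

Here $\mathcal N_k$ is the neighbor set of agent $k$ in a directed graph with Laplacian eigenvalues $\lambda_1=0,\lambda_2,\dots,\lambda_N$. By [3], the characteristic polynomial of (1) is $\prod_k\chi_{F,H}(s,\lambda_k)$, where

$$\chi_{F,H}(s,\lambda)=\det(sI-A+BF+\lambda BH).$$

### B. The Network Pole Assignment Problem

**Problem 1.** Find all polynomials $\chi$ that are *assignable*, i.e., equal to $\chi_{F,H}$ for some real $F,H$.

Since $BH$ has rank at most $m$, every assignable polynomial belongs to

$$\mathcal P_{n,m}=\Big\{\chi=\sum_{j=0}^m\lambda^jp_j(s):\ p_j\in\mathbb R[s],\ \deg p_j\le n-j,\ p_0\text{ monic of degree }n\Big\}.$$

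### C. List of Assumptions

**Assumption 1.** The pair $(A,B)$ is controllable and $\operatorname{rank}B=m$.

**Assumption 2.** The matrix $A$ has distinct eigenvalues $a_1,\dots,a_n$, with left eigenvectors $\ell_i^{\mathsf T}$. Any $m$ of the rows $b_i^{\mathsf T}=\ell_i^{\mathsf T}B$ are linearly independent.

Assumption 1 is in force throughout. Assumption 2 is used only in Section VI.

## IV. Determinantal Representations

A *representation of type $\mu$* of $\chi$ is a real $m\times m$ matrix $P=D(s)+\lambda M(s)$ whose $j$th column has degree at most $\mu_j$ and whose determinant is a nonzero constant multiple of $\chi$.

**Lemma 1.** A polynomial $\chi\in\mathcal P_{n,m}$ is assignable for a pair with indices $\mu$ if and only if it has a representation of type $\mu$.

*Proof.* Assignability is invariant under the equivalence in (F1). In Brunovský form,

$$\chi_{F,H}=\det\big(\operatorname{diag}(s^{\mu_j})+F\Psi+\lambda H\Psi\big).\tag{2}$$

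Conversely, given $P$, let the $j$th column of $D_h$ be the coefficient of $s^{\mu_j}$ in the $j$th column of $D$. Then $\det D_h$ is the coefficient of $s^n$ in $\det P$, which is nonzero. The matrix $D_h^{-1}P$ has the form in (2) and determinant $\chi$. ∎

### A. Changing the Controllability Indices

Write $P=[c\ \ E]$, where $c$ is the first column and $E=E_0(s)+\lambda E_1(s)$. We call $E$ *regular* if its maximal minors have no common nonconstant factor and $E_1$ has full column rank over $\mathbb R(s)$. The next lemma reduces Problem 1 to the most unbalanced indices.

**Lemma 2.** Let $m\ge2$. Suppose that $\chi\in\mathcal P_{n,m}$ has a representation $[c\ \ E]$ of type $\mu$, with $\mu_2\le2$ and $E$ regular. Then $\chi$ is assignable for every pair whose indices are majorized by $\mu$.

*Proof.* Normalize $P=D+\lambda M$ as in (2), and set $(A,B)=(A_0-B_0F,B_0)$. With $R(s,\lambda)=(sI-A+\lambda BH)^{-1}$, we have

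$$(sI-A)\Psi=BD,\qquad RB=\Psi P^{-1}.$$

Fix a real point $(\sigma,\nu)$ with $\chi(\sigma,\nu)\ne0$, write $R_*=R(\sigma,\nu)$, and consider the local flow

$$\dot A=0,\qquad \dot B=R_*B,\qquad \dot H=-HR_*.\tag{3}$$

Along it, the logarithmic derivative of $\det(sI-A+\lambda BH)$ is $\lambda\operatorname{tr}(BH[R,R_*])$. This is zero, because

$$(\lambda-\nu)BH=R^{-1}-R_*^{-1}-(s-\sigma)I$$

and each term on the right has zero trace against the commutator $[R,R_*]$. Hence (3) preserves $\chi$.

We claim that the directions $(0,R_*B)$, together with the tangent space to the equivalence class of $(A,B)$, span the space of all pairs. That tangent space consists of the pairs $(TA-AT+BU,\ TB+BV)$. Let the functional $\operatorname{tr}(\Xi\,\delta A)+\operatorname{tr}(\Upsilon\,\delta B)$ annihilate all these directions. Then

$$\Xi A-A\Xi=B\Upsilon,\qquad \Xi B=0,\qquad \Upsilon B=0,$$

and $\operatorname{tr}(\Upsilon RB)$ vanishes identically.

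The first two equations give $(sI-A)\Xi\Psi=B\Upsilon\Psi$. The rows of this identity in which $B$ is zero force $\Xi\Psi=\Psi Q$ for a polynomial matrix $Q(s)$. It follows that $\Upsilon\Psi=DQ$.

Since $\Upsilon B=0$, the $j$th column of $\Upsilon\Psi$ has degree at most $\mu_j-2$. The $j$th column of $DQ$ has degree $\max_i(\mu_i+\deg Q_{ij})$. Thus $Q_{ij}\neq0$ requires $\mu_j\ge\mu_i+2$, and hence $j=1$ and $i\ne1$. Let $(0,y^{\mathsf T})^{\mathsf T}$ be the first column of $Q$. Cramer's rule gives

$$0=\operatorname{tr}(DQP^{-1})=\frac{\det[E_0y\ \ E]}{\chi}=-\lambda\,\frac{\det[E_1y\ \ E]}{\chi}.$$

Therefore $E_1y=Ez$ for a rational vector $z$. The product of $z$ with each maximal minor of $E$ is polynomial, so $z$ is polynomial by regularity. If $z\ne0$, then $E_1$ annihilates its leading coefficient in $\lambda$, which is impossible. Hence $z=0$ and $y=0$. This gives $Q=0$, $\Xi=0$ and $\Upsilon=0$, which proves the claim.

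Now compose finitely many flows (3) with the transformations in (F1). By the claim, this yields a map into the space of pairs whose derivative is surjective. Its image contains a neighborhood of $(A,B)$, and $\chi$ is assignable for every pair in the image. The statement follows from (F2) and (F1). ∎

### B. Interpolation Nodes

A *node* is a pair $(\nu,g)$ with $\nu\in\mathbb C\cup\{\infty\}$ and $g\in\mathbb C[s]$ monic. It is *finite* if $\nu\ne\infty$. An element $f\in\mathcal M_q$ *vanishes* at the node if $g$ divides $f(\cdot,\nu)$. Here $f(\cdot,\infty)$ denotes the coefficient of $\lambda^q$.

A *node set* $\mathcal Z$ consists of finitely many nodes with distinct values $\nu$ and is closed under conjugation. Its length is $|\mathcal Z|=\sum\deg g$. The elements of $\mathcal M_q$ that vanish at all its nodes form a submodule $\mathcal I_q$. We call $\mathcal Z$ *$r$-poised* if it has $r-1$ nodes and length $\binom r2$, and $\mathcal I_{r-2}$ has no nonzero element of degree at most $r-2$.

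**Lemma 3.** Let $\chi\in\mathcal P_{n,m}$ and $2\le r\le n$. There is a node set $\mathcal Z_r$ of finite nodes at which $\chi$ vanishes, avoiding any prescribed value of $\nu$, with the following properties.

1. If $r\equiv0,1$, then $\mathcal Z_r$ is $r$-poised.
2. If $r\equiv2,3$, then $\mathcal Z_r$ has $r-2$ nodes and length $\binom r2-1$. The elements of degree at most $r-2$ in $\mathcal I_{r-2}$ are the constant multiples of $\omega=\prod(\lambda-\nu)$.
3. If $\chi$ has no zero in $\mathbb R^2$ and $r\ge3$, the polynomials $g$ have no common real root. If also $r\equiv0,1$, they have no common root at all.

In case 2, adding a node $(\nu_0,s-s_0)$ with $s_0$ real and a new value $\nu_0\in\mathbb R\cup\{\infty\}$ gives an $r$-poised set, since $\omega$ does not vanish there.

*Proof.* We add nodes in steps, always with new values of $\nu$. We keep track of an integer $k$, initially $r-2$, with the following property. Every real polynomial of degree at most $r-2$ that vanishes at the chosen nodes equals $f\prod(\lambda-\nu)$ with $\deg f\le k$. The product vanishes at a later node only if $f$ does.

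*Single step, for $k$ odd.* Choose a real $\nu$ and a real monic divisor $g$ of $\chi(\cdot,\nu)$ of even degree $k+1$. If $f$ vanishes at $(\nu,g)$, then $\lambda-\nu$ divides $f$. So $k$ decreases by one.

*Triple step, for $k\ge2$ even.* Choose a non-real $\nu$ for which $\chi(\cdot,\nu)$ has two different roots. Since $k\le n-2$, this polynomial has two monic divisors of degree $k$ with different coefficients of $s^{k-1}$. Each of these coefficients is the value at $\nu$ of a unique real affine function.

Choose a real $\nu'$ at which the two functions differ, and a real monic divisor $g'$ of $\chi(\cdot,\nu')$ of degree $k$. For one of the two divisors, say $g$ with affine function $t$, the value $t(\nu')$ differs from the coefficient of $s^{k-1}$ in $g'$. Add the nodes $(\nu,g)$, $(\bar\nu,\bar g)$ and $(\nu',g')$.

Let $f=\kappa s^k+f_1(\lambda)s^{k-1}+\cdots$ vanish at these nodes. Then $f(\cdot,\nu)=\kappa g$, so the real affine function $f_1$ equals $\kappa t$. Now $f(\cdot,\nu')=\kappa g'$ forces $\kappa=0$. Hence all three linear factors divide $f$, and $k$ decreases by three.

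In both steps, the added length equals the decrease of $\binom{k+2}2$. The procedure ends at $k=-1$ if $r\equiv0,1$, and at $k=0$ if $r\equiv2,3$.

The triple step is available unless $\chi$ is the $n$th power of a real affine polynomial. In that case real divisors of every degree exist, and we use single steps down to the same final $k$. This proves 1 and 2.

For 3, note that each step adds a node with real $\nu$, whose polynomial has no real root. If $r\equiv0,1$, the last step is a triple step with $k=2$. The conjugate of a common root is again a common root. A non-real common root would therefore give $g=g'$ in that step, contrary to the choice of $g$. ∎

**Lemma 4.** Let $q\ge2$, and let $\mathcal Z$ be a node set in which no number is a root of more than $q-1$ of the polynomials $g$. Then $\mathcal I_{q-1}$ and $\mathcal I_{q-2}$ have reduced bases $w_1,\dots,w_q$ and $v_1,\dots,v_{q-1}$, whose degrees $\alpha_i$ and $\beta_j$ satisfy

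$$\sum_i\alpha_i=|\mathcal Z|+\binom q2,\qquad \sum_j\beta_j=|\mathcal Z|+\binom{q-1}2.\tag{4}$$

Suppose further that $\chi\in\mathcal I_q$ has degree $n\ge q$ and that all $\beta_j\le n$. Then a nonzero constant multiple of $\chi$ is the determinant of a real $q\times q$ matrix $[c\ \ E]$ that is affine in $\lambda$, with $E$ regular and

$$\deg c_i\le n-\alpha_i,\qquad \deg E_{ij}\le\beta_j+1-\alpha_i.\tag{5}$$

*Proof.* For $f$ in $\mathcal M_{q-2}$ or $\mathcal M_{q-1}$, the remainders $f(\cdot,\nu)\bmod g$ can be prescribed arbitrarily, subject to conjugate symmetry. Indeed, by the Chinese remainder theorem it suffices to treat one root at a time. At most $q-1$ nodes are then involved, so Lagrange interpolation in $\lambda$ applies. Taking real parts gives a real solution. Both submodules therefore have codimension $|\mathcal Z|$ and full rank. Counting dimensions up to a large degree gives (4).

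Both $v_j$ and $\lambda v_j$ lie in $\mathcal I_{q-1}$. Define $E_0(s)$ and $E_1(s)$ by $v^{\mathsf T}=w^{\mathsf T}E_1$ and $\lambda v^{\mathsf T}=-w^{\mathsf T}E_0$. Then $E=E_0+\lambda E_1$ satisfies (5) and $w^{\mathsf T}E=0$. The matrix $E_1$, and hence $E$, has full column rank. So the vector $\Delta$ of signed maximal minors of $E$ equals $\kappa w$ for a rational function $\kappa\ne0$.

The $w_i$ have no common factor. Such a factor would divide $\prod g\in\mathcal I_{q-1}$, so it would be a polynomial in $s$ with some root $s_0$. But

$$\prod_{g(s_0)\ne0}g(s)\ \prod_{g(s_0)=0,\ \nu\ne\infty}(\lambda-\nu)$$

has real and imaginary parts in $\mathcal I_{q-1}$ and is not divisible by $s-s_0$.

Hence $\kappa$ is a polynomial. By (4), $\sum_j(\beta_j+1)=\sum_i\alpha_i$, so (5) gives $\deg\Delta_i\le\alpha_i$. Thus $\kappa$ is constant and $E$ is regular.

It remains to find $c$. Write $\chi=\chi(s,0)+\lambda f$. The elements of degree at most $n-1$ in $\mathcal M_{q-2}$ and in $\mathcal I_{q-2}$ form spaces of dimensions $\sum_{j=0}^{q-2}(n-j)$ and $\sum_j(n-\beta_j)$. These differ by $|\mathcal Z|$, so the former space already realizes all remainders.

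Choose $h$ in that space with the same remainders as $f$ at the finite nodes, and with remainder zero at the infinite node if there is one. Since $\chi\in\mathcal I_q$, both $\chi(s,0)+\lambda h$ and $f-h$ lie in $\mathcal I_{q-1}$. Expand them as $w^{\mathsf T}c'(s)$ and $w^{\mathsf T}c''(s)$. Then $c=c'+\lambda c''$ satisfies (5), and $\det[c\ \ E]=\kappa w^{\mathsf T}c=\kappa\chi$. ∎

## V. Assigning the Poles: Two Gains

For $\chi=\sum_j\lambda^jp_j(s)\in\mathcal P_{n,m}$, let $\chi_\infty(\lambda)=\lim_{s\to\infty}s^{-n}\chi(s,s\lambda)$. We call $\chi$ *positive* if $\chi$ has no zero in $\mathbb R^2$ and $\chi_\infty$ has none in $\mathbb R$. We call it *definite* if, in addition, $p_m$ has degree $n-m$ and no real root.

**Theorem 1 (Network pole assignment).** Let Assumption 1 hold, with controllability indices $\mu_1\ge\dots\ge\mu_m$. A polynomial $\chi\in\mathcal P_{n,m}$ fails to be assignable if and only if $m\equiv2\pmod4$ and one of the following holds:

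(a) $\chi$ is definite;

(b) $\chi$ is positive, $p_m$ is not the zero polynomial, and $\mu_2=1$.

In particular, all of $\mathcal P_{n,m}$ is assignable if and only if $n$ is odd or $m\not\equiv2\pmod4$.

*Proof.* *("If":)* Let $m\equiv2$, and suppose that $\chi=\chi_{F,H}$ is definite. Put $\Phi(s)=H(sI-A+BF)^{-1}B$, which is continuous on $\mathbb R$. Then

$$\det(I+\lambda\Phi(s))=\chi(s,\lambda)/\chi(s,0),\qquad \det(I+\lambda HB)=\chi_\infty(\lambda).$$

For real $s$, these polynomials in $\lambda$ have degree $m$ and no real root. So $\sqrt{1+s^2}\,\Phi(s)$, for $-\infty\le s\le\infty$, is a path from $-HB$ to $HB$ among real matrices without real eigenvalues.

For such a matrix, take a basis $z_1,\dots,z_{m/2}$ of the spectral subspace belonging to the upper half plane. The sign of $\det[\operatorname{Re}z_1\ \operatorname{Im}z_1\ \cdots\ \operatorname{Re}z_{m/2}\ \operatorname{Im}z_{m/2}]$ does not depend on the basis and is locally constant. Negating the matrix conjugates the subspace, which multiplies the sign by $(-1)^{m/2}=-1$. This contradiction settles (a).

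In case (b), $n$ and $m$ are even. For $f=\sum_{j\le m}\lambda^jf_j(s)$ of degree at most $n$, the function

$$\hat f(\phi,\theta)=\sum_j\cos^{n-j}\!\phi\;f_j(\tan\phi)\,\sin^j\!\theta\,\cos^{m-j}\!\theta$$

extends continuously to the torus. Positivity of $\chi$ means $\hat\chi>0$ wherever $\cos\theta\ne0$. Definiteness means $\hat\chi>0$ everywhere.

Suppose that $\chi=\det[c\ \ E]$ is a representation of type $(n-m+1,1,\dots,1)$. The matrix $E_1$ is constant, and it has full rank because $p_m\ne0$. Choose $u$ with $\det[u\ \ E_1]=1$, and add $\varepsilon\lambda(1+s^2)^{(n-m)/2}u$ to $c$. The determinant becomes $\chi+\varepsilon f$, where $\hat f=1$ on $\{\cos\theta=0\}$. By compactness, it is definite for small $\varepsilon>0$. It is also assignable by Lemma 1, which contradicts (a).

*("Only if":)* Let $\chi$ lie outside the exceptional set. For $m=1$, take $P=\chi$. Now let $m\ge2$.

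If $\chi$ has no real zero, we may replace it by $s^n\chi(1/s,\lambda/s)/\chi(0,0)$. Indeed, the same substitution, with the factor $s^{\mu_j}$ in column $j$, is a bijection between representations. Up to constants, it exchanges $\chi_\infty$ with $\chi(0,\cdot)$ and turns $p_m$ into $s^{n-m}p_m(1/s)$. So we may assume that $\chi$ either has a real zero or is positive. If it is positive but not definite, we may also assume that $p_m$ vanishes at a real point.

*Case 1: $m\equiv0,1$, or $\chi$ has a real zero.* Lemma 3 gives an $m$-poised set of finite nodes at which $\chi$ vanishes. If $m\equiv2,3$, the real zero supplies the additional node.

There are $m-1$ nodes, so Lemma 4 applies with $q=m$. All $\alpha_i$ and $\beta_j$ are at least $m-1$, and by (4) they all equal $m-1$. We obtain a representation of type $(n-m+1,1,\dots,1)$ with $E$ regular. This type majorizes every index list, so Lemma 2 applies.

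In the remaining cases, $m\equiv2,3$ and $\chi$ is positive. If $m$ is odd, positivity forces $p_m=0$. For either residue, $\chi$ is thus not definite, and $p_m(s_0)=0$ for some real $s_0$.

*Case 2: $\mu_2\ge2$.* Here $n\ge m+2$. Take $\mathcal Z_{m+1}$, and add the node $(\infty,s-s_0)$ if $m\equiv2$. The resulting set is $(m+1)$-poised, and $\chi\in\mathcal I_m$. Its $m$ polynomials have no common root by part 3 of Lemma 3, so Lemma 4 applies with $q=m$.

Since $\mathcal I_{m-2}\subset\mathcal I_{m-1}$, all $\alpha_i$ and $\beta_j$ are at least $m$. Their sums are $m^2$ and $m^2-m+1$. Hence $\alpha_i=m$ and $\beta=(m+1,m,\dots,m)$. We obtain a representation of type $(n-m,2,1,\dots,1)$ with $E$ regular. This type majorizes every list with $\mu_2\ge2$, so Lemma 2 applies.

*Case 3: $\mu_2=1$.* Here $p_m=0$, since (b) is excluded when $m\equiv2$. For $m\ge3$, apply Lemma 4 to $\mathcal Z_m$, which has $m-2$ nodes, with $q=m-1$. By part 2 of Lemma 3, $\alpha_1=m-2$, while the other $\alpha_i$ and all $\beta_j$ are at least $m-1$. By (4), they equal $m-1$.

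This gives a matrix of size $m-1$ that obeys the column degree bounds $(n-m+1,1,\dots,1)$, except that its first row may exceed them by one. For $m=2$, the $1\times1$ matrix $\chi$ has this property.

Write the first row as $s\rho+\rho'$, where $\rho'$ is its value at $s=0$, and let $P'$ consist of the other rows. Then

$$\begin{bmatrix}\rho&-1\\ \rho'&s\\ P'&0\end{bmatrix}$$

has the same determinant up to sign. It is a representation of type $(n-m+1,1,\dots,1)=\mu$, so Lemma 1 applies.

Finally, no $\chi$ is positive when $n$ is odd. When $n$ and $m$ are even, $(s^2+1)^{(n-m)/2}(s^2+\lambda^2+1)^{m/2}$ is definite. ∎

For a fixed graph, the theorem takes the following form.

**Corollary 1.** Let $\nu_0=0,\nu_1,\dots,\nu_d$ be the distinct Laplacian eigenvalues. Let $\varphi_0,\dots,\varphi_d$ be monic of degree $n$, with $\varphi_l=\bar\varphi_i$ whenever $\nu_l=\bar\nu_i$. Let $t_j(\lambda)$ be the Lagrange polynomial whose value at $\nu_i$ is the coefficient of $s^{n-j}$ in $\varphi_i$. Real gains with $\chi_{F,H}(\cdot,\nu_i)=\varphi_i$ for all $i$ exist only if

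$$\deg t_j\le\min\{j,m\},\qquad j=1,\dots,n.\tag{6}$$

Condition (6) is also sufficient if $m\not\equiv2$, or $d<m$, or some $\varphi_i$ with $\nu_i$ real has a real root.

*Proof.* In any element of $\mathcal P_{n,m}$, the coefficient of $s^{n-j}$ has degree at most $\min\{j,m\}$. This gives necessity. Conversely, the $t_j$ are real, so (6) places $s^n+\sum_jt_j(\lambda)s^{n-j}$ in $\mathcal P_{n,m}$. Each of the three conditions excludes the exceptional set of Theorem 1. ∎

**Example 1.** Take four identical copies of the helicopter model of [1] on the undirected cycle used there. Then $n=6$, $m=2$ and $\mu=(4,2)$, and the distinct Laplacian eigenvalues are $0,2,4$. Condition (6) reduces to one equation: the three pole sums must be in arithmetic progression. Subject to this equation and conjugate symmetry, the 18 poles can be chosen freely as long as one of them is real.

For instance, $(s+1)^6$, $(s+3)^6$ and $(s+5)^6$ can be assigned together. With $x=(s+3)/2$, a representation is

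$$\Big(1-\frac\lambda4\Big)\begin{bmatrix}(x-1)^4-15&x-1\\-15(x-1)&(x-1)^2\end{bmatrix}+\frac\lambda4\begin{bmatrix}(x+1)^4&0\\28x^3+28x^2+41x+11&(x+1)^2\end{bmatrix}.$$

Its determinants at $\lambda=0,2,4$ are $(x-1)^6$, $x^6$ and $(x+1)^6$. The gains follow as in Lemma 1.

**Example 2.** Take $n=m=2$ and the undirected path with three nodes, whose Laplacian eigenvalues are $\nu=0,1,3$. The stable poles $-1-\nu\pm\mathrm i\sqrt{1+\nu^2}$ satisfy (6). However, they determine $\chi=(s+1+\lambda)^2+1+\lambda^2$, which is definite. No real gains assign them, although the agents are fully actuated.

## VI. Assigning the Poles: Coupling Gain Only

We now fix $F=0$, which is the setting of [1, Theorem 2]. The idea is to find a gain that moves no pole on any graph, but whose perturbations move the polynomial in every admissible direction. We start with fully actuated agents.

**Lemma 5.** Let $A_1\in\mathbb R^{r\times r}$ have distinct eigenvalues and characteristic polynomial $\pi_1$. Suppose that one eigenvalue is real or that $r\equiv0$. Consider the map $\Theta(X)=\det(sI-A_1+\lambda X)$ from $\mathbb R^{r\times r}$ to $\{\chi\in\mathcal P_{r,r}:\chi(s,0)=\pi_1\}$. There is an $X$ of rank $r-1$ with $\Theta(X)=\pi_1$ at which the derivative of $\Theta$ is surjective.

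*Proof.* For $r=1$, take $X=0$. For $r\ge2$, apply Case 1 in the proof of Theorem 1 to $\chi=\pi_1(s)$, with $n=m=r$.

Now perturb $\chi$ and keep the values $\nu$ fixed. The roots of $\pi_1$ are simple, so the divisors $g$ vary smoothly and the node set remains $r$-poised. The $w_i$ and $v_j$ in Lemma 4 are vector space bases for the elements of degree at most $r-1$ in $\mathcal I_{r-1}$ and $\mathcal I_{r-2}$. They, and then $E$, $h$ and $c$, solve linear systems of constant rank. All can therefore be chosen smoothly in $\chi$.

Normalizing gives $\chi=\det(sI-A(\chi)+\lambda X(\chi))$ with smooth $A(\chi)$ and $X(\chi)$. If $\chi(s,0)=\pi_1$, the Krylov basis of a fixed cyclic vector gives a smooth real similarity from $A(\chi)$ to $A_1$. So $\Theta$ has a smooth right inverse near $\pi_1$.

Let $X$ be the value of this inverse at $\pi_1$. The derivative of $\Theta$ at $X$ is surjective. In particular, the coefficient $\det X$ of $\lambda^r$ is zero and has nonzero derivative, so $X$ has rank $r-1$. ∎

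**Theorem 2 (Assignment by the coupling gain).** Let Assumptions 1 and 2 hold. Suppose that $A$ has a real eigenvalue or that $m\equiv0,1\pmod4$. Then a polynomial $\chi$ equals $\det(sI-A+\lambda BH)$ for a real $H$ if and only if $\chi\in\mathcal P_{n,m}$ and $\chi(s,0)=\det(sI-A)$.

*Proof.* Necessity is clear, and the case $m=1$ follows from (2). Let $m\ge2$ and $\pi(s)=\det(sI-A)$. Choose $r\in\{m-1,m\}$ odd if $A$ has a real eigenvalue, and divisible by $4$ otherwise.

In suitable real coordinates, $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ has eigenvalues $a_1,\dots,a_r$ and satisfies the hypotheses of Lemma 5. The corresponding block row $B_1$ of $B$ has rank $r$ by Assumption 2. Take $X$ from Lemma 5 and $H^0=[H_1\ \ 0]$ with $B_1H_1=X$. Then $\chi_{0,H^0}=\pi$, so $\Phi(s)=H_1(sI-A_1)^{-1}B_1$ is nilpotent. We first arrange that

$$b_i^{\mathsf T}\Phi(a_i)^{m-1}\ne0\qquad\text{for all }i>r.\tag{7}$$

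If $r=m-1$, the kernels of $B_1$ and $X$ are both one-dimensional, so $H_1$ can be chosen injective. The nilpotent matrix $\Phi(a_i)$ then has the one-dimensional kernel $\ker B_1$, which is therefore the image of $\Phi(a_i)^{m-1}$. Assumption 2 gives (7).

If $r=m$, choose input coordinates with $B_1=I$. Then $\Phi(a_i)$ has rank $m-1$, so $\Phi(a_i)^{m-1}\ne0$. By Assumption 2, $b_i^{\mathsf T}$ is a combination of the left eigenvectors of $A_1$ with all coefficients nonzero. Hence the rows $b_i^{\mathsf T}A_1^j$ span $\mathbb C^{1\times m}$. A generic real polynomial $T$ in $A_1$ is thus invertible and satisfies $b_i^{\mathsf T}T\Phi(a_i)^{m-1}\ne0$ for all $i>r$. Replacing $X$ by $TXT^{-1}$ preserves the conclusions of Lemma 5 and gives (7).

Next we show that $H\mapsto\chi_{0,H}$ has surjective derivative at $H^0$. Let $\psi\in\mathcal M_m$ have degree at most $n$ and satisfy $\psi(s,0)=0$. A variation $[0\ \ \delta H_2]$ changes $H(sI-A)^{-1}B$ by $\sum_{i>r}h_ib_i^{\mathsf T}/(s-a_i)$, where the vectors $h_i$ are arbitrary up to conjugate symmetry. The resulting first variation satisfies

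$$\delta\chi(a_i,\lambda)=\pi'(a_i)\sum_{j=1}^m(-1)^{j-1}\lambda^j\,b_i^{\mathsf T}\Phi(a_i)^{j-1}h_i.$$

By (7) and nilpotency, the $m$ rows $b_i^{\mathsf T}\Phi(a_i)^{j-1}$ are independent. So there are unique vectors $h_i$ with $\delta\chi(a_i,\cdot)=\psi(a_i,\cdot)$ for $i>r$, and uniqueness makes them conjugate symmetric.

It follows that $\psi-\delta\chi=\det(sI-A_2)\,\psi_1$, where $\deg\psi_1\le r$ and $\psi_1(s,0)=0$. By Lemma 5 and the surjectivity of $B_1$, a variation $[\delta H_1\ \ 0]$ produces this remainder.

Hence all admissible polynomials near $\pi$ are attained. For an arbitrary admissible $\chi$, the polynomial $\chi(s,\varepsilon\lambda)$ tends to $\pi$ as $\varepsilon\to0$. It is therefore attained by some $H_\varepsilon$ for small $\varepsilon>0$, and $H_\varepsilon/\varepsilon$ assigns $\chi$. ∎

**Remark 1.** For $m\equiv2$, the real eigenvalue is indispensable. If $\pi$ has no real root, then $\pi(s)+\lambda^m(1+s^2)^{(n-m)/2}$ is definite, and Theorem 1 excludes it. We do not settle the case of $m\equiv3$ without a real eigenvalue.

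The next result needs only Assumption 1.

**Corollary 2 (Separate tuning).** Let $\pi$ be real and monic of degree $n$, with distinct roots of which at least one is real. There is a single $F$ such that every $\chi\in\mathcal P_{n,m}$ with $\chi(s,0)=\pi$ equals $\chi_{F,H}$ for some real $H$.

*Proof.* Take a real matrix $\tilde A$ with characteristic polynomial $\pi$ and a cyclic vector $b$. Set $\tilde B=[b\ \ \tilde Ab\ \cdots\ \tilde A^{m-1}b]$. This pair has indices $(n-m+1,1,\dots,1)$. It satisfies Assumption 2, because its rows $b_i^{\mathsf T}$ are nonzero multiples of Vandermonde rows.

By (F2), arbitrarily close pairs have the indices of $(A,B)$. A small feedback through the first input restores the polynomial $\pi$, and Assumption 2 persists because it is an open condition. By (F1), the resulting pair equals some $(A-BF,B)$ up to coordinates. Apply Theorem 2 to it. ∎

We finally return to regional pole placement. For a region $\mathcal R=\{z:R_0+zR_1+\bar zR_1^{\mathsf T}<0\}$, the design in [1] seeks a gain $H$ and a real $Y>0$ with

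$$R_0\otimes Y+R_1\otimes(A-\lambda_kBH)Y+R_1^{\mathsf T}\otimes Y(A-\bar\lambda_kBH)^{\mathsf T}<0,\qquad k\ge2.\tag{8}$$

**Corollary 3.** Let the hypotheses of Theorem 2 hold with $m\ge2$. Suppose that the graph contains a spanning tree and has at most two distinct nonzero Laplacian eigenvalues. Let $\mathcal R$ be convex and $\bar a=\operatorname{tr}A/n$. A real $H$ places the eigenvalues of all $A-\lambda_kBH$, $k\ge2$, in $\mathcal R$ if and only if some real number $h$ satisfies

$$\bar a-\lambda_kh\in\mathcal R,\qquad k\ge2.\tag{9}$$

*Proof.* The mean eigenvalue of $A-\lambda_kBH$ is $\bar a-\lambda_k\operatorname{tr}(BH)/n$, so (9) is necessary by convexity. Conversely, take $\varphi_0=\det(sI-A)$ and $\varphi_i=(s-\bar a+\nu_ih)^n$ for $i\ge1$. Then $t_1$ is affine and the other $t_j$ have degree at most two. So (6) holds, and Theorem 2 assigns $s^n+\sum_jt_j(\lambda)s^{n-j}$. ∎

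**Example 3.** Let $\ell$ be a real left eigenvector of $A$ for a real eigenvalue $a$. Compressing (8) with $I\otimes\ell$ shows that the LMIs require (9) with $a$ in place of $\bar a$.

Consider a star with $N\ge3$ nodes, whose nonzero Laplacian eigenvalues are $1$ and $N$. Take the region $S(\gamma,\varrho,\theta)$ of [1], which meets the real axis in $(-\varrho,-\gamma)$. Let the agents satisfy the hypotheses of Corollary 3, with $\operatorname{tr}A=0$ and a real eigenvalue $a>0$. The placement problem is solvable exactly when $\varrho>N\gamma$. The LMIs require $\varrho>N\gamma+(N-1)a$, and $a$ can be arbitrarily large.

**Example 4.** Let $\mathcal R$ be the disc $|s-s_c|<\varrho$ with $s_c$ real. Let $\det(sI-A)=(s-s_c)^n-a^n$ with $a>0$, and let Assumption 2 hold. For any graph with a spanning tree, define

$$\tau_m=\min\Big\{\max_{k\ge2}|t(\lambda_k)|:\ t\in\mathbb R[\lambda],\ \deg t\le m,\ t(0)=1\Big\}.$$

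Placement in $\mathcal R$ is possible if and only if $a^n\tau_m<\varrho^n$. For necessity, take $t(\lambda)=\chi_{0,H}(s_c,\lambda)/\chi_{0,H}(s_c,0)$. For sufficiency, Theorem 2 assigns $(s-s_c)^n-a^nt(\lambda)$ with a minimizing $t$.

Now let the graph be undirected, with extreme nonzero eigenvalues $\lambda_2<\lambda_N$, and put $\xi=(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$. Choosing $t$ as a scaled Chebyshev polynomial $T_m$ shows that $(a/\varrho)^n<T_m(\xi)$ suffices.

In contrast, (8) states that $G(\lambda)=Y^{-1/2}(A-s_cI-\lambda BH)Y^{1/2}$ has norm less than $\varrho$ at $\lambda_2$ and $\lambda_N$. Linear extrapolation gives $\|G(0)\|<\xi\varrho$. Since $G(0)-G(\lambda_2)$ has rank at most $m$, at most $m$ singular values of $G(0)$ reach $\varrho$. So the LMIs require $(a/\varrho)^n<\xi^m$. As $\xi\to1$, the ratio $\log T_m(\xi)/\log\xi^m$ tends to $m$.

## VII. Conclusion

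We have determined the characteristic polynomials that a local feedback and a transient coupling can assign in a network of identical controllable agents. Apart from degree bounds, the only obstruction is topological, and it occurs only when $n$ is even and $m\equiv2\pmod4$. Under an explicit rank condition, the coupling gain alone has the same freedom for agents with distinct eigenvalues, one of them real. This freedom can far exceed what a common Lyapunov matrix certifies. The results concern existence and give no bound on the size of the gains or on the sensitivity of the poles.
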